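# The Optimal Bias–Cost Tradeoff for Neural Critics in Average-Reward CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Naskar and Aggarwal (2026) obtain order-optimal rates for average-reward constrained Markov decision processes (CMDPs) from a multilevel Monte Carlo (MLMC) neural critic with a random training horizon. We determine how far such a critic can be improved. Consider any estimator with expected sample cost $C$, mean-squared error $V$ and worst-case horizon $H$. On chains that mix in two steps, we characterize its smallest possible bias by local Kolmogorov widths. For ELU networks with $d$ inputs and any fixed number $m\ge4$ of neurons, the optimal squared bias is
$$\widetilde\Theta\big(\min\{H^{-1},(CV)^{-5/d}\}\big).$$
It is exactly $\Theta(\ln H/H)$ when $CV\le H^{d/5-\epsilon}$. Thus, for $d\ge5$ and polylogarithmic $V$, bias $T^{-1/2}$ costs $\widetilde\Omega(T)$ transitions with a fixed horizon, against $O(\ln T)$ expected transitions with a random one. Moreover, for every non-affine Lipschitz activation, one neuron already forces any critic with polylogarithmic $CV$ to have the horizon tail of MLMC, up to logarithms.

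## 1 Introduction

Primal-dual actor-critic methods call a critic at every policy update. The critic's noise averages out over the updates, but its bias does not. Accordingly, the $\widetilde O(T^{-1/2})$ rate of Naskar and Aggarwal (2026) rests on a critic with squared bias $\widetilde O(1/T)$, mean-squared error (MSE) $\widetilde O(1)$ and expected sample cost $\widetilde O(1)$.

Their critic trains for about $n$ steps with probability about $1/n$, for dyadic $n$ up to $T$, and returns a signed combination of networks with large coefficients. They motivate this design by a bias–cost tradeoff: after $H$ ordinary training steps, their bound on the squared bias is only $\widetilde O(1/H)$. They trace this to the projection that keeps the network in the Neural Tangent Kernel (NTK) regime.

That tradeoff is a feature of one upper bound for one algorithm. It leaves open whether another critic could have much smaller bias after a short deterministic run. One might expect so for a network with a fixed number of parameters, since regular parametric models admit higher-order bias corrections.

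We show that no such critic exists. The obstruction is that networks near the zero function point in many different directions. A short run cannot tell which direction is present, so a low-bias critic must respond to all of them, and it pays for each in variance.

**Table 1.** Comparison with the closest results.

| Reference | Target | Random horizon | Type of bound |
|---|---|---|---|
| Asi et al. (2021) | Strongly convex minimizer | ✓ | Upper |
| Seroussi and Zeitouni (2021) | Neural regression | ✗ | Lower, on the error |
| Derumigny and Schmidt-Hieber (2023) | Nonparametric and sparse models | ✗ | Lower, bias versus variance |
| Naskar and Aggarwal (2026) | NTK critic | ✓ | Upper |
| **This work** | Nonlinear and NTK critics | ✓ | Upper and lower, in $(C,V,H)$ |

We make three contributions.

- **The Optimal Tradeoff:** We bound the best achievable bias from both sides by local Kolmogorov widths (Theorem 1). For ELU networks we evaluate the bounds, and they match (Theorem 2).
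- **Necessity of the Multilevel Design:** Any critic with the three properties above must run beyond $n$ steps with probability $\widetilde\Theta(1/n)$, for all $n$ up to nearly $T$. Its moments of order above two must be polynomial in $T$ (Theorem 3).
- **Debiasing Beyond the NTK Regime:** One MLMC layer attains the three properties on every ergodic chain whose value function the network can represent. It needs no linearization, eigenvalue condition or knowledge of the mixing time (Theorem 4).

### 1.1 Related Works

**MLMC Critics:** The randomized estimator of Blanchet and Glynn (2015) was applied to optimization horizons by Asi et al. (2021) and to trajectory lengths by Dorfman and Levy (2022). Naskar and Aggarwal (2026) nest the two, improving the $\widetilde O(T^{-1/4})$ rate of Satheesh et al. (2026). We use the same randomization. Our base estimator combines the Dirichlet-form view of temporal-difference (TD) learning (Ollivier, 2018; Liu and Olshevsky, 2021) with selection by pairwise comparisons (Baraud et al., 2017; Xie and Jiang, 2021).

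**Bias–Variance Lower Bounds:** Liu and Brown (1993) rule out finite-variance unbiased estimators in singular problems. Low (1995) and Derumigny and Schmidt-Hieber (2023) prove quantitative tradeoffs, and Seroussi and Zeitouni (2021) give Cramér–Rao bounds for networks. These quantitative bounds fix the sample size, so they cannot separate expected cost from horizon. Our Lemma 2 is a stopped, function-valued version of the $\chi^2$ method of Derumigny and Schmidt-Hieber. We count information under stopping as in Wolfowitz (1947). Treating an estimator's mean as a polynomial is also classical (e.g., Paninski, 2003).

**Widths of Networks:** Barron (1993) showed that linear spaces approximate network classes poorly. Siegel and Xu (2021) found the order $D^{-(2k+1)/(2d)}$ of the global Kolmogorov width for ReLU$^k$ networks. Our exponent is their case $k=2$. We need a localized version for four neurons, which we prove by a ridgelet argument (Candès, 1999).

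## 2 Problem Setup

Fix a policy in a finite CMDP. Assume that the state-action chain $(z_t)$ is irreducible and aperiodic, with kernel $P$, stationary law $\nu$ and total-variation mixing time $\tau$ (at threshold $1/4$). For a reward or cost signal $|u|\le1$, let $J=\mathbb E_\nu u$, and let $Q$ solve $Q=u-J+PQ$. Since $Q$ is unique only up to a constant, we measure errors by $\|h\|^2=\mathrm{Var}_\nu(h)$.

### 2.1 Critics and Their Budgets

A *critic* observes one trajectory and may use private randomness. It stops after $N$ transitions, where $N$ is a stopping time, and outputs an arbitrary function $\hat Q$.

**Definition 1 (Budget and Bias).** Let $C,V\ge1$. A critic has budget $(C,V,H)$ on a family of chains if, on each member,
$$\mathbb EN\le C,\qquad \mathbb E\|\hat Q-Q\|^2\le V,\qquad N\le H.$$
Its bias $b$ is the supremum of $\|\mathbb E\hat Q-Q\|$ over the family.

### 2.2 A Benchmark Family

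Let $\mu$ be a known distribution with full support on a finite set $\mathcal X$. Let $\mathcal F$ be a known class of functions $\mathcal X\to[-\frac14,\frac14]$. We identify each $f\in\mathcal F$ with its centered version, which is bounded by $\frac12$ and lies in the space $\mathcal H$ of mean-zero functions in $L^2(\mu)$.

The one-action CMDP $\mathcal M_f$ has states $(x,y)\in\mathcal X\times\{\pm1\}$ and cost signal $u=y$. The next state has independent coordinates, with
$$x'\sim\mu,\qquad \mathbb P(y'=\pm1)=\tfrac12\big(1\pm f(x)\big).$$
The chain starts from $\nu=\mu\otimes\mathrm{Unif}\{\pm1\}$. For every $f$,
$$P^2(z,\cdot)=\nu,\qquad J=0,\qquad Q(x,y)=y+f(x).$$
So the mixing time is at most two, and the stationary law and average cost are known. We write $b^*(C,V,H)$ for the infimum of the bias over critics with budget $(C,V,H)$ on $\{\mathcal M_f:f\in\mathcal F\}$.

**Definition 2 (Local Width).** For $\mathcal G\subset\mathcal H$, set
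$$\omega_D(\mathcal G,r)=\min_{\dim E\le D}\ \sup\{\mathrm{dist}(g,E):g\in\mathcal G,\ \|g\|\le r\},$$
where $E$ ranges over subspaces of $\mathcal H$.

### 2.3 Network Classes

**ELU networks.** Let $\sigma(z)=z$ for $z\ge0$ and $\sigma(z)=e^z-1$ for $z<0$. Partition the unit ball $\Omega\subset\mathbb R^d$ into finitely many cells of positive volume and diameter at most $\eta$. Let $\mathcal X$ contain one point per cell, weighted by the cell's relative volume. Define
$$\mathcal F_m=\Big\{\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle+t_j):\ \sum_j|a_j|\le\tfrac1{12},\ |w_j|\le1,\ |t_j|\le2\Big\}.$$

**One neuron.** Let $\sigma$ be any non-affine Lipschitz function, normalized to be 1-Lipschitz with $\sigma(0)=0$. Let $\mu$ be uniform on $\{\pm1\}^d$. Define
$$\mathcal F_\sigma=\big\{a\,\sigma(\langle w,x\rangle/\sqrt d):\ w\in\{\pm1\}^d,\ |a|\le 1/(4\sqrt d)\big\}.$$

## 3 Algorithm

The estimator behind our upper bounds has three parts. Let $\mathcal Q$ be a finite set of candidate value functions, such as a net of a network class.

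**Vanilla critic:** Given $n$ transitions, let $\bar u_n=\frac1n\sum_{t<n}u(z_t)$. Compare two candidates through the TD error of their midpoint:
$$\Phi_n(q,g)=\frac1n\sum_{t<n}(g-q)(z_t)\Big[u(z_t)-\bar u_n+\tfrac{q+g}2(z_{t+1})-\tfrac{q+g}2(z_t)\Big].$$
Choose $\hat Q_n\in\arg\min_{q\in\mathcal Q}\max_{g\in\mathcal Q}\Phi_n(q,g)$.

**MLMC layer:** Draw $U$ with $\mathbb P(U=j)=2^{-j}$ for $j\ge1$, and set
$$\hat Q_{\rm ML}=\hat Q_1+\mathbf 1\{2^U\le H\}\,2^U\big(\hat Q_{2^U}-\hat Q_{2^{U-1}}\big).\tag{1}$$

**Linear correction:** On the benchmark, take $\mathcal Q=\{y+g:g\in\mathcal N\}$, where $\mathcal N\subset\mathcal F$ is an $H^{-1/2}$-net. Then $\hat Q_{\rm ML}=y+Z_{\rm ML}(x)$. Let $E\subset\mathcal H$ be a subspace with orthonormal basis $(e_j)$ and projection $\Pi_E$. Output
$$y+Y_k+(I-\Pi_E)Z_{\rm ML},\qquad Y_k=\frac1k\sum_{t<k}y_{t+1}\sum_je_j(x_t)\,e_j.\tag{2}$$

## 4 Assumptions and Main Results

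**Assumption 1 (Balanced Class).** If $f\in\mathcal F$ and $|s|\le1$, then $sf\in\mathcal F$.

This holds, at any depth, for networks whose output weights range over a ball centered at zero. Below, $c$ denotes a positive constant that may change between occurrences. It is absolute in Theorems 1 and 4. Elsewhere it may depend on the quantities declared fixed.

**Theorem 1.** *Let Assumption 1 hold, let $H\ge2$ be an integer, and let $C\le H$. Put $\Lambda=\ln(H|\mathcal N|)$ and $\omega=\omega_{8CV}(\mathcal F,H^{-1/2})$. If $\omega>0$, then*
$$b^*(C,V,H)\ \ge\ \frac{\omega}{4\lceil2\log_2(64\sqrt V/\omega)\rceil}.$$
*If $C\ge c\ln H$ and $V\ge c\Lambda\ln H$, then*
$$b^*(C,V,H)\ \le\ c\sqrt\Lambda\ \omega_{CV/8}(\mathcal F-\mathcal F,H^{-1/2}).$$

A difference of two networks is a network with twice as many neurons. Apart from this doubling, the two bounds differ by constants, a logarithm and the entropy factor $\sqrt\Lambda$.

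**Theorem 2.** *Fix $d\ge1$, $m\ge4$ and $\epsilon>0$. Take $\mathcal F=\mathcal F_m$ with $\eta\le c\min\{H^{-1/2},(CV)^{-5/(2d)}\}$. For large $H$, $c\ln H\le C\le H$ and $V\ge c\ln^2H$,*
$$b^*(C,V,H)^2=\widetilde\Theta\big(\min\{H^{-1},(CV)^{-5/d}\}\big),$$
*where logarithms of $H$ and $V$ are suppressed. If also $CV\le H^{d/5-\epsilon}$, then*
$$b^*(C,V,H)^2=\Theta(\ln H/H).$$
*Both lower bounds hold for all $1\le C\le H$ and $V\ge1$.*

**Remark 1 (Fixed Versus Random Horizons).** A fixed-horizon critic has $C=H$. For $d\ge5$ and polylogarithmic $V$, its squared bias is $\widetilde\Omega(1/H)$. The tradeoff identified by Naskar and Aggarwal therefore binds every estimator. Their actor analysis with $K$ updates pays $K^{-1/2}$ plus the critic bias. Under $KH\le T$, this sum is $\widetilde\Omega(T^{-1/4})$, the rate of Satheesh et al. (2026).

**Remark 2 (Architecture).** The value functions $y+f$, $f\in\mathcal F_4$, belong to Naskar and Aggarwal's architecture with two hidden layers of six ELU units and features $(x,y,1)/\sqrt3$. The first layer computes the four neurons, $y+1$ and $1$. One second-layer unit, shifted into its linear range, combines them. The weights are bounded, so they lie within their radius $\Theta(\ln T)$ of any fixed initialization once $T$ is large. Their upper bound is not contradicted, because it contains a term inversely proportional to the width.

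**Theorem 3.** *Fix $\gamma>0$ and $p>2$. Take either*

*(i) $\mathcal F_m$ with fixed $d\ge1$ and $m\ge4$, and $\eta\le cT^{-1/2}$; or*

*(ii) $\mathcal F_\sigma$ with fixed $\sigma$ and $d=\lceil\ln T\rceil$.*

*There is $\gamma'$ such that the following holds for large $T$. Every critic with bias at most $T^{-1/2}$ and budget $(C,V,\infty)$, where $CV\le\ln^\gamma T$, satisfies on the single chain $\mathcal M_0$*
$$\frac1{n\ln^{\gamma'}T}\le\mathbb P(N>n)\le\frac{\ln^\gamma T}{n}\qquad\text{for all }1\le n\le\frac T{\ln^{\gamma'}T}.$$
*On some $\mathcal M_f$, it has $\mathbb E\|\hat Q-Q\|^p\ge T^{p/2-1}/\ln^{\gamma'}T$. In case (i), it also has $CV\ge c\ln T$.*

*In both cases, bias $T^{-1/2}$ is attained with $C=O(\ln T)$ and $V=O(\ln^2T)$.*

**Remark 3 (What Is Forced).** Up to logarithms, one cannot improve on the $1/n$ horizon tail, the rare runs of length $T$, or the heavy-tailed output. In particular, no critic with polylogarithmically bounded output has the three properties of Section 1. Case (ii) covers sigmoid, GeLU and ELU.

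The next result holds beyond the benchmark. Let $\ell\ge2$ be the least integer with $\max_z\|P^{\ell-1}(z,\cdot)-\nu\|_{\rm TV}\le H^{-2}$. Then $\ell=O(\tau\ln H)$ in general, and $\ell\le3$ on the benchmark.

**Theorem 4.** *Consider any chain as in Section 2, with any initial law, and let $H\ge2$. Let the functions in $\mathcal Q$ be bounded by $B\ge1$. Put $\varepsilon_{\rm app}=\min_{q\in\mathcal Q}\|q-Q\|^2$ and $\Lambda=\ln(H|\mathcal Q|)$. Then (1) has $N\le H$, $\mathbb EN\le1+\log_2H$, and*
$$\|\mathbb E\hat Q_{\rm ML}-Q\|^2\le c\big(\tau^2\varepsilon_{\rm app}+B^2\tau^4\ell\Lambda/H\big),$$
$$\mathbb E\|\hat Q_{\rm ML}-Q\|^2\le c\big(\tau^2H\varepsilon_{\rm app}+B^2\tau^4\ell\Lambda\ln H\big).$$

For comparison, we record the tradeoff for an NTK ball. It follows from the standard van Trees argument (Gill and Levit, 1995).

**Proposition 1.** *Let $\mathcal F=\{\langle\zeta,\psi(\cdot)\rangle:|\zeta|\le R\}$, with $R\max_x|\psi(x)|\le\frac14$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathrm{Cov}_\mu(\psi)$, padded with zeros. For integers $C\le H<\infty$,*
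$$\frac R{2\pi}\sqrt{\lambda_{\lceil12CV\rceil}}\le b^*(C,V,H)\le R\sqrt{\lambda_{\lfloor CV/2\rfloor+1}},$$
*and a fixed horizon attains the upper bound.*

**Remark 4 (Linearization).** Neither bound involves $H$. With finite rank, a constant horizon gives zero bias. With eigenvalues of order $j^{-\alpha}$, bias $T^{-1/2}$ requires $CV$ to be polynomial in $T$, whatever the horizon. On the benchmark, the exponential gain from random horizons thus comes from the nonlinearity of the class.

## 5 Proof Sketch

The argument has three steps, with complete proofs in the supplement.

1. Extract a **low-dimensional subspace** from any low-bias critic.
2. Compute the **local widths** of the network classes.
3. Bound the **vanilla critic** and apply MLMC.

**Step 1. From Critics to Subspaces:** Write $\mathbb E_f$ for expectation under $\mathcal M_f$. Given a critic with bias $b$ and budget $(C,V,H)$, let $Z\in\mathcal H$ be the centered version of $\frac12(\hat Q(\cdot,1)+\hat Q(\cdot,-1))$. This operation is an orthogonal projection that sends $Q$ to $f$. Hence $\|Z-f\|\le\|\hat Q-Q\|$ and $\|\mathbb E_fZ-f\|\le b$. Define
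$$\beta_n=b+\sup_{f\in\mathcal F}\big\|\mathbb E_f[Z\mathbf 1\{N>n\}]\big\|.$$
For finite $H$ we have $\beta_H=b$. The next two lemmas hold under Assumption 1. The first is sharp in $CV$, and the second is sharp in $n$.

**Lemma 1 (Linear Response).** *If $\omega=\omega_{8CV}(\mathcal F,n^{-1/2})>0$, then $\beta_n\ge\omega/(4K)$, where $K=\lceil2\log_2(64\sqrt V/\omega)\rceil$.*

**Lemma 2 (Stopped Likelihood).** *For each $\epsilon>0$ there is $\kappa>0$ such that, for $n\ge2$, $D\ge1$ and $r^2=\kappa\ln n/n$,*
$$\omega_D(\mathcal F,r)\le2\beta_n+r\sqrt{2CVn^\epsilon/D}.$$

**Step 2. Local Widths:** Four ELU neurons can form a thin ridge in any position and orientation. No small subspace approximates all these ridges. In high dimension, the orientations of one neuron play the same role.

**Lemma 3 (ELU Networks).** *Fix $d$ and $m\ge4$. Let $0<r\le1$, $D\ge1$ and $\rho=\min\{r,D^{-5/(2d)}\}$. If $\eta\le c\rho$, then $\omega_D(\mathcal F_m,r)=\Omega(\rho)$ and $\omega_D(\mathcal F_m-\mathcal F_m,r)=O(\rho)$.*

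**Lemma 4 (One Neuron).** *Fix $\sigma$ and $\gamma$. For large $d$, $D\le8d^\gamma$ and $r\le1/(4\sqrt d)$, we have $\omega_D(\mathcal F_\sigma,r)\ge cr$.*

**Step 3. Critic Estimator Analysis:** At the population level, $Q$ beats every other candidate by half the Dirichlet form of their difference. This yields a fast rate without convexity.

**Lemma 5 (Vanilla Critic).** *In the setting of Theorem 4, for $1\le n\le H$,*
$$\mathbb E\|\hat Q_n-Q\|^2\le c\big(\tau^2\varepsilon_{\rm app}+B^2\tau^4\ell\Lambda/n\big).$$

Appendix D assembles these lemmas into the theorems.

## 6 Conclusion

The bias–cost tradeoff for neural critics is information-theoretic, and MLMC resolves it optimally up to logarithms. Our lower bounds concern estimation of the whole value function. They do not bound the sample complexity of policy optimization, where an actor may need only a few of its linear functionals. Our upper bounds count transitions and search exhaustively over a net. For ELU networks, the least $CV$ compatible with bias $T^{-1/2}$ lies between orders $\ln T$ and $\ln^3T$, and its exact order remains open.

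## References

- Asi, Carmon, Jambulapati, Jin and Sidford (2021). Stochastic bias-reduced gradient methods. arXiv:2106.09481.
- Baraud, Birgé and Sart (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.*
- Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory.*
- Blanchet and Glynn (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *WSC.*
- Candès (1999). Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*
- Derumigny and Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.*
- Dorfman and Levy (2022). Adapting to mixing time in stochastic optimization with Markovian data. *ICML.*
- Gill and Levit (1995). Applications of the van Trees inequality. *Bernoulli.*
- Levin and Peres (2017). *Markov Chains and Mixing Times.* AMS.
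- Liu and Brown (1993). Nonexistence of informative unbiased estimators in singular problems. *Ann. Statist.*
- Liu and Olshevsky (2021). Temporal difference learning as gradient splitting. *ICML.*
- Low (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.*
- Naskar and Aggarwal (2026). Hierarchical multilevel Monte Carlo for order-optimal neural actor-critic in average-reward CMDPs. arXiv:2607.28390.
- Ollivier (2018). Approximate temporal difference learning is a gradient descent for reversible policies. Preprint.
- Paninski (2003). Estimation of entropy and mutual information. *Neural Comput.*
- Satheesh, Barman, Mondal and Aggarwal (2026). Global convergence of average reward constrained MDPs with neural critic and general policy parameterization. *UAI.*
- Seroussi and Zeitouni (2021). Lower bounds on the generalization error of nonlinear learning models. arXiv:2103.14723.
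- Siegel and Xu (2021). Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. arXiv:2101.12365.
- Wolfowitz (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*
- Xie and Jiang (2021). Batch value-function approximation with only realizability. *ICML.*

# Supplementary Materials

## A From Critics to Subspaces: Proofs of Lemmas 1 and 2

Let the trajectory continue after the critic stops. Let $\mathcal G_t$ be generated by the private randomness and $z_0,\dots,z_t$. Under $\mathbb P_0$, all the $x_t$ and $y_t$ are independent. The density of $\mathbb P_f$ with respect to $\mathbb P_0$ on $\mathcal G_t$ is the martingale
$$L_t(f)=\prod_{i<t}\big(1+y_{i+1}f(x_i)\big).$$
The context $x_t$ is independent of the pair $(\mathbf 1\{N\ge t\},L_t(f))$. Also,
$$\sum_{t\ge0}\mathbb P_0(N\ge t)=1+\mathbb E_0N\le2C.\tag{3}$$

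Fix $n$ and put $M=\min\{N,n\}$. Define $\mathsf A:L^2(\mathbb P_0)\to\mathcal H$ by $\mathsf A\xi=\mathbb E_0[Z\mathbf 1\{N\le n\}\xi]$. Since $0\in\mathcal F$, its Hilbert–Schmidt norm satisfies
$$\|\mathsf A\|_{\rm HS}^2\le\mathbb E_0\|Z\|^2\le V.$$
The variable $Z\mathbf 1\{N\le n\}$ is $\mathcal G_M$-measurable. By optional stopping, $\mathsf AX_n=\mathsf AX_M$ for every square-integrable $\mathbb P_0$-martingale $(X_t)$. Finally, $\mathsf AL_n(f)=\mathbb E_f[Z\mathbf 1\{N\le n\}]$, so
$$\|\mathsf AL_n(f)-f\|\le\beta_n\qquad\text{for all }f\in\mathcal F.\tag{4}$$

**Proof of Lemma 1.** For $g\in\mathcal H$, let $S_t(g)=\sum_{i<t}y_{i+1}g(x_i)$. Define a linear map on $\mathcal H$ by $\mathsf Bg=\mathsf AS_n(g)=\mathsf AS_M(g)$. By (3),
$$\mathbb E_0S_M(g)^2\le\sum_{t<n}\mathbb E_0[\mathbf 1\{N\ge t\}g(x_t)^2]\le2C\|g\|^2.$$
Therefore $\|\mathsf B\|_{\rm HS}^2\le2CV$.

Next, let $f\in\mathcal F$ with $\|f\|^2\le1/n$. Expand $L_n(sf)=\sum_ks^k\xi_k$, so that $\xi_1=S_n(f)$. By independence,
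$$\mathbb E_0\xi_k^2=\binom nk\|f\|^{2k}\le\frac1{k!}\le e^44^{-k}.$$
Thus $\|\mathsf A\xi_k\|\le8\sqrt V2^{-k}$. By (4) and Assumption 1, the polynomial
$$s\mapsto\sum_{k\le K}s^k\mathsf A\xi_k-sf$$
has norm at most $\beta_n+8\sqrt V2^{-K}$ on $[-1,1]$. Apply Fact (a) of Appendix E to its inner product with each unit vector. This gives
$$\|\mathsf Bf-f\|\le K(\beta_n+8\sqrt V2^{-K}).$$

At most $8CV$ singular values of $\mathsf B$ exceed $\frac12$. Hence $\mathsf B=\mathsf B_1+\mathsf B_2$, with $\operatorname{rank}\mathsf B_1\le8CV$ and $\|\mathsf B_2\|_{\rm op}\le\frac12$. Let $E=(I-\mathsf B_2)^{-1}\operatorname{range}(\mathsf B_1)$. The identity
$$f=(I-\mathsf B_2)^{-1}\big[\mathsf B_1f+(f-\mathsf Bf)\big]$$
gives $\mathrm{dist}(f,E)\le2\|\mathsf Bf-f\|$. Since $E$ does not depend on $f$,
$$\omega\le2K\beta_n+16K\sqrt V2^{-K}.$$
As $K\le2\cdot2^{K/2}$, the last term is at most $32\sqrt V2^{-K/2}\le\omega/2$. ∎

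**Proof of Lemma 2.** Choose an integer $k\ge\max\{2,2/\epsilon\}$, and set $\kappa=4^{-k}$. Let $f\in\mathcal F$ with $\|f\|\le r$. Odd powers of $y_1$ have mean zero and $|f|\le1$, so
$$\mathbb E_0(1+y_1f(x_0))^{2k}\le1+4^k\|f\|^2.$$
Hence $\mathbb E_0L_t(f)^{2k}\le\exp(4^knr^2)=n$ for $t\le n$. Orthogonality of martingale increments, Hölder's inequality and (3) now give
$$\mathbb E_0(L_M(f)-1)^2\le r^2\sum_{t<n}\mathbb E_0[\mathbf 1\{N\ge t\}L_t(f)^2]\le r^2(2C)^{1-1/k}n^{2/k}\le2Cr^2n^\epsilon.$$

Let $E$ be spanned by the top $\lfloor D\rfloor$ left singular vectors of $\mathsf A$. Then $\|(I-\Pi_E)\mathsf A\|_{\rm op}^2\le V/D$. Applying (4) to $f$ and to $0$ gives $\|f-\mathsf A(L_M(f)-1)\|\le2\beta_n$. Hence
$$\mathrm{dist}(f,E)\le2\beta_n+\sqrt{V/D}\,\sqrt{2Cr^2n^\epsilon}.\qquad∎$$

## B Local Width Analysis: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $|\cdot|_2$ be the $L^2$ norm for the uniform probability on $\Omega$. View functions on $\mathcal X$ as step functions on $\Omega$. Elements of $\mathcal F_m$ and of $\mathcal F_m-\mathcal F_m$ are 1-Lipschitz, so they are uniformly within $\eta$ of their step versions.

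*A ridge from four neurons.* Let $0<h\le\frac13$, and let $\mathsf S_h$ shift the argument of a function by $+h$. Define
$$g=(\mathsf S_h-1)^2(\mathsf S_h-e^h)\sigma.$$
This combines four translates of $\sigma$, with total coefficient mass $4+4e^h\le12$. The operator annihilates $1$, $z$ and $e^z$, so $g$ is supported on $[-3h,0]$.

Write $\sigma(z)=z+\varphi(z)$, where $\varphi(z)=(e^z-1-z)\mathbf 1\{z<0\}$. On $[-1,0]$ we have $z^2/3\le\varphi(z)\le z^2/2$. It follows that $|g|\le54h^2$. Moreover, $g=-e^h\varphi$ on $[-h,0]$, so $\int g^2\ge h^5/45$.

For a unit vector $w$ and $t\in\mathbb R$, put $G_{w,t}(x)=g(\langle w,x\rangle+t)/144$. This vanishes on $\Omega$ unless $t\in[-1-3h,1]$, and then all four offsets lie in $[-2,2]$. Hence $G_{w,t}\in\mathcal F_4$. Its support is a slab of measure $O(h)$, so $|G_{w,t}|_2=O(h^{5/2})$.

*Lower bound.* Let $\chi=(\mathsf S_{3h}-1)^dg$ and $\chi_{w,t}(x)=\chi(\langle w,x\rangle+t)$. The translates forming $\chi$ overlap only at endpoints, so $\int\chi^2\ge h^5/45$. Its Fourier transform satisfies
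$$|\hat\chi(\xi)|^2\le\min\{2,3h|\xi|\}^{2d}(162h^3)^2\le ch^{d+5}|\xi|^{d-1}.$$

Let $v\in L^2(\Omega)$, extended by zero. The Fourier transform of $t\mapsto\langle v,\chi_{w,t}\rangle$ is a constant multiple of $\hat\chi(\xi)\hat v(-\xi w)$. Let $dw$ be the uniform probability on the sphere. Plancherel's identity and polar coordinates give
$$\iint\langle v,\chi_{w,t}\rangle^2\,dt\,dw\le ch^{d+5}|v|_2^2.$$
On the other hand, Fubini's theorem gives $\iint|\chi_{w,t}|_2^2\,dt\,dw=\int\chi^2$.

Given $E\subset\mathcal H$ of dimension at most $D$, let $E'$ be its sum with the constants. Summing over an orthonormal basis of $E'$ yields
$$\iint\mathrm{dist}(\chi_{w,t},E')^2\,dt\,dw\ge h^5/45-c(D+1)h^{d+5}.$$
Take $h=c_0\rho^{2/5}$, so that $h^d\le c_0^d/D$. For small enough $c_0$, the right side is at least $h^5/90$, and $|G_{w,t}|_2\le r/2$.

The integrand vanishes for $t$ outside an interval of length $d+3$. So some $\chi_{w,t}$ has distance $\Omega(\rho)$ from $E'$. It is a combination of functions $G_{w,t'}$ with coefficient mass $144\cdot2^d$, and therefore one of these also has distance $\Omega(\rho)$. If $\eta/\rho$ is small enough, its step version has norm at most $r$ and still has distance $\Omega(\rho)$.

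*Upper bound.* The choice $E=\{0\}$ gives the bound $r$, and also handles bounded $D$. For larger $D$, note that $\sigma'$ is Lipschitz and $\sigma''$ has total variation 2. By Taylor's formula, every element of $\mathcal F_m-\mathcal F_m$ equals, on $\Omega$, a quadratic polynomial plus a signed mixture of functions $\alpha_+^2$ with total mass at most 1. Here $\alpha(x)=\langle w,x\rangle-s$, with $|w|=1$ and $|s|\le1$.

Choose $O(h^{-d})$ such functions $\alpha_0$ so that every $\alpha$ is uniformly within $h$ of one of them. Let $E$ be spanned by the quadratics and their products with the indicators $\mathbf 1\{\alpha_0>0\}$. The function $\alpha_+^2-\alpha^2\mathbf 1\{\alpha_0>0\}$ vanishes unless $|\alpha|\le h$, so its norm is $O(h^{5/2})$.

Take $h$ to be a large constant multiple of $D^{-1/d}$, so that $\dim E\le D$. Projecting $E$ orthogonally onto $\mathcal H$ gives the bound $O(D^{-5/(2d)})+\eta$. ∎

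**Proof of Lemma 4.** A non-affine Lipschitz function is not a polynomial. Since the Hermite polynomials are complete, there is an integer $k>\gamma$ with $\mathbb E[\sigma(G)\mathrm{He}_k(G)]\ne0$, where $G$ is standard normal.

Let $e_j$ be the $j$th elementary symmetric polynomial. On $\{\pm1\}^d$,
$$e_1e_j=(j+1)e_{j+1}+(d-j+1)e_{j-1}.$$
Consequently $j!\,d^{-j/2}e_j=p_j(e_1/\sqrt d)$, where $p_0=1$, $p_1(z)=z$ and
$$p_{j+1}(z)=zp_j(z)-j\,\tfrac{d-j+1}d\,p_{j-1}(z).$$
The coefficients of $p_k$ thus converge to those of $\mathrm{He}_k$ as $d\to\infty$. Each moment of $e_1/\sqrt d$ is bounded uniformly in $d$, so the central limit theorem gives
$$W:=\binom dk^{-1}\Big(\mathbb E[\sigma(e_1/\sqrt d)\,e_k]\Big)^2\ \longrightarrow\ \frac{(\mathbb E[\sigma(G)\mathrm{He}_k(G)])^2}{k!}>0.$$

Let $\sigma_w(x)=\sigma(\langle w,x\rangle/\sqrt d)$. Its projection onto the degree-$k$ Walsh characters is
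$$\pm\sqrt{W\big/\tbinom dk}\ \sum_{|S|=k}w^Sx^S.$$
For uniform $w$, the variables $w^S$ are orthonormal. So the mean squared distance of this projection from any $D$-dimensional subspace is at least $W(1-D/\binom dk)$, which exceeds $W/2$ for large $d$. Projection does not increase distances, so the same bound holds for $\sigma_w$. Finally, $r\sigma_w\in\mathcal F_\sigma$ and $\|r\sigma_w\|\le r$. ∎

## C Critic Estimator Analysis: Proof of Lemma 5

Let $q^\circ\in\mathcal Q$ be closest to $Q$, and put $\delta=\ell\Lambda/n$. Since $\|\hat Q_n-q^\circ\|\le2B$, we may assume $\delta\le1$. For a stationary transition $(z,z')$, write
$$\mathcal E(h)=\tfrac12\mathbb E_\nu(h(z')-h(z))^2=\langle h,(I-P)h\rangle_\nu.$$

For $q\in\mathcal Q$, let $h$ be the centered version of $q^\circ-q$, so that $|h|\le4B$. The brackets in $\Phi_n$ have a telescoping sum of absolute value at most $2B$. Centering the first factor therefore changes $\Phi_n$ by at most $4B^2/n$. With $\bar h_n=\frac1n\sum_{t<n}h(z_t)$, we get
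$$\Phi_n(q,q^\circ)=\frac1n\sum_{t<n}\phi_h(z_t,z_{t+1})+(J-\bar u_n)\bar h_n+O(B^2/n),$$
where
$$\phi_h(z,z')=h(z)\big[u(z)-J+q^\circ(z')-q^\circ(z)+\tfrac12(h(z)-h(z'))\big].$$
The bracket is bounded by $4B$. Thus $|\phi_h|\le16B^2$ and $\mathbb E_\nu\phi_h^2\le16B^2\|h\|^2$.

Let $e$ be the centered version of $Q-q^\circ$. The Bellman equation, stationarity and Cauchy–Schwarz give
$$\mathbb E_\nu\phi_h=\tfrac12\mathcal E(h)+\mathbb E_\nu[(h(z')-h(z))e(z')]\ge\tfrac12\mathcal E(h)-\sqrt{2\mathcal E(h)\varepsilon_{\rm app}}.$$

Apply Lemma 7 to $u$ and to all the functions $h$ and $\phi_h$. With probability at least $1-2/H$, every $q\in\mathcal Q$ satisfies $|(J-\bar u_n)\bar h_n|\le cB\delta$ and
$$\Phi_n(q,q^\circ)\ge\tfrac12\mathcal E(h)-\sqrt{2\mathcal E(h)\varepsilon_{\rm app}}-cB\|h\|\sqrt\delta-cB^2\delta.$$
By Lemma 6 and Young's inequality, the right side is at least $\frac14\mathcal E(h)-\Delta$, where $\Delta=c(\varepsilon_{\rm app}+B^2\tau^2\delta)$.

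Since $\Phi_n$ is antisymmetric, $\max_g\Phi_n(q^\circ,g)\le\Delta$ on this event. The definition of $\hat Q_n$ then gives
$$\tfrac14\mathcal E(q^\circ-\hat Q_n)-\Delta\le\Phi_n(\hat Q_n,q^\circ)\le\max_g\Phi_n(q^\circ,g)\le\Delta.$$
By Lemma 6, $\|\hat Q_n-q^\circ\|^2\le1024\tau^2\Delta$. The failure event adds at most $8B^2/H$ to the expectation. The triangle inequality completes the proof. ∎

## D Proofs of Theorems 1–4 and Proposition 1

**Proof of Theorem 4.** Each of the $\lfloor\log_2H\rfloor$ active levels contributes 1 to $\mathbb EN$, and the inactive levels together contribute at most 1. By telescoping, $\mathbb E\hat Q_{\rm ML}=\mathbb E\hat Q_{H'}$, where $H'=2^{\lfloor\log_2H\rfloor}>H/2$. With $v_n=\mathbb E\|\hat Q_n-Q\|^2$, the squared bias is at most $v_{H'}$. The MSE is at most
$$2v_1+4\sum_{j=1}^{\lfloor\log_2H\rfloor}2^j(v_{2^j}+v_{2^{j-1}}).$$
Lemma 5 gives both bounds. ∎

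**Proof of Theorem 1.** The lower bound is Lemma 1 with $n=H$.

For the upper bound, let $E$ attain $\omega'=\omega_{CV/8}(\mathcal F-\mathcal F,H^{-1/2})$. Use (2) with $k=\lfloor C/2\rfloor\ge C/4$, computing both parts from the same trajectory. The horizon is at most $H$, and the expected cost is at most $k+1+\log_2H\le C$. The pairs $(x_t,y_{t+1})$ are i.i.d., so
$$\mathbb E_fY_k=\Pi_Ef,\qquad\mathbb E_f\|Y_k-\Pi_Ef\|^2\le\dim E/k.\tag{5}$$

Theorem 4 applies with $B=2$, $\tau\le2$, $\ell\le3$ and $\varepsilon_{\rm app}\le1/H$. By orthogonality, the MSE of (2) is at most $V/2+c\Lambda\ln H\le V$.

Write $\hat Q_{H'}=y+\hat f$. The bias of (2) is at most $\mathbb E_f\,\mathrm{dist}(\hat f-f,E)$. Since $\mathcal F-\mathcal F$ is balanced, rescaling gives
$$\mathrm{dist}(\hat f-f,E)\le\omega'\max\{1,\sqrt H\|\hat f-f\|\}.$$
By Lemma 5, the expectation of the right side is at most $c\sqrt\Lambda\,\omega'$. ∎

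**Proof of Theorem 2.** The class $\mathcal F_m$ is Lipschitz in $m(d+2)$ bounded parameters, so we can take $\Lambda=O(\ln H)$. Theorem 1 and Lemma 3 give the first claim, together with $b^*=O(\sqrt{\ln H/H})$.

Now suppose $CV\le n^{d/5-\epsilon}$ and $\eta\le cn^{-1/2}$. Apply Lemma 2 with $\epsilon/2$ and $D=r^{-2d/5}$. Then
$$CVn^{\epsilon/2}/D\le n^{-\epsilon/2}(\kappa\ln n)^{d/5}\to0,$$
while Lemma 3 gives $\omega_D(\mathcal F_m,r)\ge cr$. For large $n$, therefore,
$$\beta_n\ge c\sqrt{\ln n/n}.\tag{6}$$
Take $n=H$. ∎

**Proof of Theorem 3.** We first show that long runs contribute substantially to the critic's mean. By Lemma 3 or Lemma 4, there is $\gamma_1$ such that
$$\omega_{8CV}(\mathcal F,n^{-1/2})\ge n^{-1/2}\ln^{-\gamma_1}T\qquad\text{for }16d\le n\le T.$$
Let $k=\lceil\ln T\rceil$ and
$$\mathcal F'=\{f/k:f\in\mathcal F,\ \|f\|\le n^{-1/2}\}.$$
This is a balanced subclass of $\mathcal F$, and its local width is smaller by the factor $k$. Lemma 1, applied to $\mathcal F'$, gives $\beta_n\ge n^{-1/2}\ln^{-\gamma_2}T$ for some $\gamma_2$. If $n\le T/(4\ln^{2\gamma_2}T)$, the bias accounts for at most half of this lower bound. So some $f\in\mathcal F'$ satisfies
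$$\big\|\mathbb E_f[Z\mathbf 1\{N>n\}]\big\|\ge\tfrac13n^{-1/2}\ln^{-\gamma_2}T.\tag{7}$$

*Horizon tail.* We have $\mathbb E_f\|Z\|^2\le4V$. By (7) and Cauchy–Schwarz,
$$q:=\mathbb P_f(N>n)\ge\frac1{36Vn\ln^{2\gamma_2}T}\ge T^{-2}.$$
Since $|kf|\le\frac12$ and $k^2\|f\|^2\le1/n$,
$$\mathbb E_0L_n(f)^k\le\big(\mathbb E_\mu\cosh(kf)\big)^n\le(1+k^2\|f\|^2)^n\le e.$$
Hölder's inequality gives $q\le e\,\mathbb P_0(N>n)^{1-1/k}$. Because $q\ge T^{-2}$ and $k\ge\ln T$,
$$\mathbb P_0(N>n)\ge(q/e)^{1+1/(k-1)}\ge cq.$$
Monotonicity covers $n<16d$ after enlarging $\gamma'$. The upper bound on the tail is Markov's inequality.

*Moments.* By Hölder's and Markov's inequalities, the left side of (7) is at most $(\mathbb E_f\|Z\|^p)^{1/p}(C/n)^{1-1/p}$. Take the largest admissible $n$, and use $\|\hat Q-Q\|\ge\|Z\|-1$.

*Cost times MSE.* In case (i), inequality (6) applies with $n=T$ and $\epsilon=d/10$. Cauchy–Schwarz and Markov's inequality give $\beta_T\le T^{-1/2}+2\sqrt{CV/T}$. Together these yield $CV\ge c\ln T$.

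*Attainment.* Both classes have nets with $\Lambda=O(\ln T)$ when $H\le T^2$. Apply Theorem 4 with $H$ a large constant multiple of $T\ln T$. ∎

**Proof of Proposition 1.** In $\mathcal H$, the class is an ellipsoid with semi-axes $R\sqrt{\lambda_j}$ along orthonormal directions $e_j$.

For the upper bound, output $y+Y_C$, where $E$ is spanned by the first $\lfloor CV/2\rfloor$ directions (or all of them, if there are fewer). By (5), this has the claimed bias, and its MSE is at most $V/2+1/16\le V$.

For the lower bound, let $D=\lceil12CV\rceil$ and assume $\lambda_D>0$. Put $a=R\sqrt{\lambda_D/D}$. For $\theta\in[-a,a]^D$, the function $f=\sum_j\theta_je_j$ lies in $\mathcal F$. Define $\Psi(\theta)=(\mathbb E_f\langle Z,e_j\rangle)_{j\le D}$. This is a polynomial in $\theta$, because $N\le H$. Differentiating the likelihood gives
$$\partial_i\Psi_j=\mathbb E_f[\langle Z-f,e_j\rangle S(e_i)],\qquad S(g)=\sum_{t<N}\frac{y_{t+1}g(x_t)}{1+y_{t+1}f(x_t)}.$$

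Under $\mathbb P_f$, the summands of $S(g)$ are martingale differences with conditional variance $g(x_t)^2/(1-f(x_t)^2)$. As in Lemma 1, $\mathbb E_fS(g)^2\le\frac83C\|g\|^2$. Hence $\|\nabla\Psi\|_{\rm HS}^2\le3CV$, and
$$\operatorname{tr}\nabla\Psi\le\sqrt{3CVD}\le D/2.$$

The density $\varrho(\theta)=\prod_ja^{-1}\cos^2(\pi\theta_j/2a)$ vanishes on the boundary of the cube and satisfies $\int|\nabla\varrho|^2/\varrho=\pi^2D/a^2$. Integration by parts gives
$$\frac D2\le\int\operatorname{div}(\theta-\Psi)\,\varrho=\int\langle\Psi-\theta,\nabla\varrho\rangle\le\frac{b\pi\sqrt D}a=\frac{b\pi D}{R\sqrt{\lambda_D}}.\qquad∎$$

## E Technical Lemmas

We use three classical facts.

**(a) Bernstein's polynomial inequality.** A real polynomial $q$ of degree at most $K$ satisfies $|q'(0)|\le K\max_{[-1,1]}|q|$.

**(b) Bernstein's concentration inequality.** If $X_1,\dots,X_k$ are i.i.d. with $|X_i|\le M$, then with probability at least $1-2e^{-s}$,
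$$\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le\sqrt{2ks\,\mathbb EX_1^2}+2Ms.$$

**(c) Geometric mixing** (Levin and Peres, 2017, §4.5). For integers $j\ge1$, we have $\max_z\|P^{j\tau}(z,\cdot)-\nu\|_{\rm TV}\le2^{-j}$.

The last two lemmas are standard, and we include their proofs for completeness.

**Lemma 6 (Poincaré Inequality).** *Every $h$ satisfies $\|h\|^2\le128\tau^2\mathcal E(h)$.*

*Proof.* Let $h$ be centered and $t=4\tau$. By (c) and Cauchy–Schwarz,
$$|P^th(z)|^2\le\tfrac18\sum_{z'}\big(P^t(z,z')+\nu(z')\big)h(z')^2.$$
Averaging over $\nu$ gives $\|P^th\|\le\|h\|/2$. Since $P$ is a contraction,
$$\|h\|/2\le\|h-P^th\|\le t\|h-Ph\|\le t\sqrt{2\mathcal E(h)},$$
where the last step is Jensen's inequality. ∎

**Lemma 7 (Blocking).** *Let $n\le H$ and $\delta=\ell\Lambda/n\le1$. Consider at most $3|\mathcal Q|$ functions $\phi(z,z')$. With probability at least $1-2/H$, all of them satisfy*
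$$\Big|\frac1n\sum_{t<n}\phi(z_t,z_{t+1})-\mathbb E_\nu\phi\Big|\le c\Big(\sqrt{\delta\,\mathbb E_\nu\phi^2}+\delta\max|\phi|\Big).$$

*Proof.* The terms with $t<\ell$ contribute at most $2\ell\max|\phi|/n$. Split the remaining indices into residue classes modulo $\ell$. Given the trajectory up to time $t-\ell+1$, the pair $(z_t,z_{t+1})$ is within $H^{-2}$ of its stationary law in total variation. So a class with $k$ members is within $kH^{-2}$ of an i.i.d. sample.

Apply (b) to each class and each function, with $s=\ln(6\ell H|\mathcal Q|)$. Since $\ell\le n/\Lambda\le2H$, we have $s\le c\Lambda$. The total failure probability is at most $1/H+n/H^2\le2/H$. Sum the deviations over the classes, using $\sum\sqrt k\le\sqrt{\ell n}$, and divide by $n$. ∎
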